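\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\GN}{GradNorm}
\DeclareMathOperator{\supp}{supp}

\title{Attribute-Efficient Exact Recovery of Sparse Vectors\\ with Two Moments or None}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis pursuit recovers every $s$-sparse vector in $\R^d$ from $O(s\log\frac{ed}{s})$ random measurements, provided that they satisfy a small-ball condition and have about $\log d$ moments. Lecu\'e and Mendelson showed that it needs nearly that many moments, whereas exhaustive search needs none. We show that efficient decoders need not pay this price. First, for every isotropic distribution with the small-ball property, a linear program recovers all $s$-sparse vectors from $O(s\log\frac{ed}{s})$ measurements, and a smoothed version attains the minimax rate under additive noise. Second, if the coordinates are independent, no moment is needed. A polynomial-time local search recovers all $s$-sparse vectors from $O(s\log d)$ measurements, with a constant that depends only on the largest atom of a coordinate. Both decoders tolerate a constant fraction of adversarial labels. The proofs build on the gradient analysis by which Zeng and Shen learn sparse halfspaces at a constant malicious noise rate.
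\end{abstract}

\section{Introduction}

Recovering a sparse vector from few linear measurements is the basic example of attribute-efficient learning. With Gaussian measurement vectors, $O(s\log\frac{ed}{s})$ samples allow basis pursuit, i.e.\ $L_1$ norm minimization, to recover all $s$-sparse vectors in $\R^d$ simultaneously~\cite{CT05,Don06}. We ask how much of this depends on light tails.

Lecu\'e and Mendelson~\cite{LM17} answered the question for two decoders. Exhaustive search achieves the Gaussian sample size under a \emph{small-ball condition} alone: $\Pr(|x\cdot u|\ge a)\ge b$ for sparse unit vectors $u$. Basis pursuit achieves it if, in addition, about $\log d$ moments of each coordinate are well behaved. With $n$ samples and only $O(\log d/\log n)$ such moments, it can fail even for $s=1$. They interpret this gap as the price of convex relaxation. Lecu\'e asked whether normalizing the columns removes the gap, and Mendelson~\cite{Men18} showed that it does not. To our knowledge, it has remained open whether some other polynomial-time decoder avoids the price, even for i.i.d.\ entries. We study the following formulation, in which that question is the case $\xi=0$, $\eta=0$.

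\begin{definition}[Sparse recovery with adversarial label noise]\label{def:problem}
Let $(x_1,\xi_1),\dots,(x_n,\xi_n)$ be independent copies of a random pair $(x,\xi)\in\R^d\times\R$. Conditionally on $x$, the additive noise $\xi$ is symmetric and satisfies $|\xi|\le\sigma$ with probability at least $\frac12$. An adversary inspects all $n$ pairs and then picks $w^*\in\R^d$ with $\|w^*\|_0\le s$, where $1\le s\le d$. It sets $y_i=x_i\cdot w^*+\xi_i$ and overwrites at most $\eta n$ of these labels. The learner receives $S=\{(x_i,y_i)\}_{i=1}^n$ and must estimate $w^*$.
\end{definition}

In this paper, we give such decoders. The idea comes from Zeng and Shen~\cite{ZS25}, who, following~\cite{Tal20,She25}, learn sparse halfspaces by hinge loss minimization over
\[
\W:=\{u\in\R^d:\|u\|_2\le1,\ \|u\|_1\le\sqrt s\}.
\]
They test the optimality condition in a direction that leads to the target, and compare the pull of the clean samples in a dense pancake with the gradient norm of the corrupted ones. The noise rate so tolerated is a constant that does not depend on the target accuracy. This property is useful even when the data contain no noise. A decoder that has it may corrupt a constant fraction of its own equations in order to tame the tails, and still be exact.

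\subsection{Main result}

We work under either of two assumptions.

\begin{assumption}[Two moments and small ball]\label{as:two}
$\E(x\cdot u)^2\le1$ for all $u\in\W$. For some $\gamma>0$, $\E|x\cdot u|\ge\gamma$ for all unit vectors $u$ with $\|u\|_1\le5\sqrt s$.
\end{assumption}

\begin{assumption}[Independent coordinates]\label{as:ind}
The coordinates of $x$ are independent. For some $p\in(0,1]$, none of them takes any single value with probability more than $1-p$.
\end{assumption}

Assumption~\ref{as:two} holds with $\gamma=ab$ whenever $\E xx^\top=I_d$ and $\Pr(|x\cdot u|\ge a)\ge b$ for all unit $u$. It allows dependent coordinates. Assumption~\ref{as:ind} allows each coordinate its own unknown law, with any scale and any tail.

\begin{theorem}[Two moments]\label{thm:two}
Suppose that Assumption~\ref{as:two} holds, $\eta\le10^{-7}\gamma^2$, $\delta\in(0,1)$, and $n\ge C\gamma^{-2}s\log\frac{8d}{s\delta}$. With probability at least $1-\delta$, for every choice of the adversary, Algorithm~\ref{alg:two} returns $\hat w$ with
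\[
\|\hat w-w^*\|_2\le\frac{C\sigma}{\gamma^2}\left(\sqrt{\frac sn\log\frac{8d}{s\delta}}+\sqrt\eta\right).
\]
The algorithm solves one convex quadratic program. If $\sigma=0$, this is a linear program and $\hat w=w^*$.
\end{theorem}

\begin{theorem}[No moments]\label{thm:none}
Suppose that Assumption~\ref{as:ind} holds, $\xi=0$, $\eta\le10^{-7}p$, $\delta\in(0,1)$, and $n\ge Cp^{-2}(s\log\frac{2d}{p}+\log\frac1\delta)$. With probability at least $1-\delta$, for every choice of the adversary, Algorithm~\ref{alg:none} returns $w^*$. It uses $\mathrm{poly}(n,d,\log R)$ arithmetic operations, where $R$ is the dynamic range of the instance (Section~\ref{sec:alg-none}). On rational data, its running time is polynomial in the input length.
\end{theorem}

\begin{remark}[Comparison to existing works]
At this sample size, the efficient guarantees that we know for all $s$-sparse vectors simultaneously require about $\log d$ moments~\cite{LM17,DLR18}. Theorem~\ref{thm:two} requires two. Theorem~\ref{thm:none} applies to matrices with i.i.d.\ entries from \emph{every} non-constant law, including the Cauchy law and laws with no finite moment of positive order. For laws without atoms, its constant is universal.
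\end{remark}

The next lemma shows that the decoder has to change. It extends the obstruction of~\cite{Men18} from column normalization to arbitrary column weights.

\begin{lemma}\label{lem:lower}
Let the $x_{ij}$ be i.i.d.\ and symmetric, with $\Pr(|x_{ij}|>t)=t^{-q}$ for $t\ge1$, where $q>0$. Suppose $n\le\frac14d^{1/(q+2)}$. With probability at least $\frac12$, for all weights $\omega_1,\dots,\omega_d>0$ there is a $2$-sparse $w^*$ that does not minimize $\sum_j\omega_j|w_j|$ subject to $x_i\cdot w=x_i\cdot w^*$ for all $i$.
\end{lemma}

These matrices satisfy Assumption~\ref{as:ind} with $p=1$. For $s=2$, Theorem~\ref{thm:none} therefore lowers the sample size from a power of $d$ to $O(\log d)$.

\begin{remark}[Optimality]
For $\eta=0$ and constant $\gamma,\delta$, the error in Theorem~\ref{thm:two} matches the minimax rate for Gaussian measurements and Gaussian noise~\cite{RWY11}. The sample size in Theorem~\ref{thm:none} has the Gaussian order when $p$ is constant and $s\le d^{0.99}$. We have not optimized the constants.
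\end{remark}

\begin{remark}[Stability]\label{rem:stable}
Algorithm~\ref{alg:none} does not rely on exact labels. If $|\xi|\le\sigma$, it can be stopped with an iterate $w$ such that $\Psi(10^{-7}p(w^*-w)/\sigma)\le p/50$, where $\Psi$ is defined in Eq.~\eqref{eq:psi}. This gives $\|w-w^*\|_2=O(\sigma)$ for standard Gaussian entries and $\|w-w^*\|_1=O(\sigma)$ for standard Cauchy entries.
\end{remark}

\begin{remark}[Scope]
We do not cover every distribution on which exhaustive search succeeds. That class includes ill-conditioned Gaussians, a difficult case for reasons unrelated to tails~\cite{KKMR21}. Also, Assumption~\ref{as:two} bounds the second moment in sparse directions, while the positive result of~\cite{LM17} bounds moments only along the axes.
\end{remark}

\subsection{Technical contributions}

{\bfseries Large entries as label noise.}\ We clip every entry at a level of order at least $\sqrt s$ and leave the labels alone. Every sample may be altered, but its equation becomes false only if an entry in the support of $w^*$ was clipped. Two moments make this a small fraction of the samples, for all supports at once. The gradient analysis of~\cite{ZS25}, carried over to a two-sided hinge loss, shows that these false equations do not move the minimizer at all.

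{\bfseries Gradient norm without outlier removal.}\ In~\cite{ZS25} the gradient norm is controlled through an empirical variance and a semidefinite program, at a cost of $s^2$ samples. But the gradient norm is a first-moment quantity. We bound it directly by a Lipschitz empirical process over $\W$, which keeps the sample size linear in $s$.

{\bfseries Gradient analysis without moments.}\ For very heavy tails, truncation can leave too little signal. We then use a bounded loss, and replace the directional derivative by the total gain from correcting one coordinate at a time. Characteristic functions show that this gain has positive mean whenever the loss is small. The key estimate bounds each sample's contribution by a quantity that does not involve its label. This quantity serves as the gradient norm, and it is subexponential whatever the tails of $x$.

\subsection{Related works}

Exact recovery under a constant rate of label noise by $L_1$ regression is known for Gaussian measurements~\cite{CT05,DMT07,KP19}. The $L_1$-penalized Huber estimator was analyzed in that setting in~\cite{DT19}. Truncating heavy-tailed covariates is also established~\cite{FWZ21,SZF20,Wei18}, with four or more moments. The observation that truncation affects few samples on a sparse support appears in~\cite{DKLP22} for mean estimation, and in~\cite{LN24} for penalized Huber regression. These two works also handle corrupted instances; they assume fourth moments and use at least $s^2$ samples. Algorithm~\ref{alg:two} is thus built from known parts, and our contribution there is the guarantee.

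When $w^*$ is fixed before the sample is drawn, a constant number of moments was known to suffice, through column normalization~\cite{vdGM14,Oli16} or robust gradient estimates~\cite{LLC19}. Lemma~\ref{lem:lower} shows how differently the problem behaves when $w^*$ is chosen afterwards. Li and Zhang~\cite{LZ13} recover a fixed sparse vector from stable measurements of very small index.

Algorithm~\ref{alg:none} uses the Geman--McClure loss~\cite{GM87}, annealed as in graduated non-convexity~\cite{BZ87}. Single-coordinate moves for sparse recovery appear in~\cite{BI09,BE13}. Characteristic functions of heavy-tailed sketches were used to estimate norms in~\cite{KNW10}.

\section{Preliminaries}

{\bfseries Norms and clipping.}\ Let $\|h\|_\W:=\max\{\|h\|_2,\|h\|_1/\sqrt s\}$, the norm with unit ball $\W$. We write $[t]_K:=\max\{-K,\min\{K,t\}\}$ and $t_+:=\max\{t,0\}$. The vector $\tx$ has entries $[x_j]_\tau$, with $\tau$ as in Algorithm~\ref{alg:two}.

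{\bfseries Pancakes and losses.}\ The \emph{pancake} of thickness $t$ around $w$ is $\{(x,y):|y-x\cdot w|\le t\}$. This is the regression counterpart of the notion in~\cite{Tal20}. The two-sided hinge loss is $\ell_0(r):=|r|$. For $\sigma>0$ we use its Huber smoothing, defined by $\ell_\sigma(0)=0$ and $\ell_\sigma'(r)=[r/(2\sigma)]_1$. By convention $\ell_0'(0)=0$. Our bounded loss is
\begin{equation}\label{eq:phi}
\phi(t):=\frac{t^2}{1+t^2}=\E_\omega(1-\cos\omega t),
\end{equation}
where $\omega$ has density $\frac12e^{-|\omega|}$. Since $\E|\omega|^l=l!$, we have $|\phi'|\le1$, $|\phi''|\le2$ and $|\phi'''|\le6$. Also $\min\{1,t^2\}\le2\phi(t)$ and $\phi(2t)\le4\phi(t)$.

The following is the gradient norm of~\cite{ZS25}, with unit weights and clipped instances.

\begin{definition}[Gradient norm]
For $S'\subseteq S$, let $\GN(S'):=\sup_{u\in\W}\sum_{i\in S'}|\tx_i\cdot u|$.
\end{definition}

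{\bfseries Other notations.}\ We identify samples with their indices. The index $i$ runs over samples and $j$ over coordinates. We write $\Eh$ for the average over the samples, and $C,c$ for positive absolute constants.

\section{Algorithm}

\subsection{Clipping and hinge loss minimization}

\begin{algorithm}[h]
\caption{Recovery with Two Moments}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Sample set $S$, parameters $s,\sigma,\eta,\delta$.
\STATE Set $L=\log\frac{8d}{s\delta}$, $\tau=\sqrt{n/L}$, $\alpha=\sqrt{sL/n}$, $\beta=\sqrt{\eta+3\alpha^2}$, $\lambda_1=68\beta/\sqrt s$.
\STATE Clip every entry: $\tx_{ij}\leftarrow[x_{ij}]_\tau$.
\STATE Return a minimizer $\hat w$ of $\frac1n\sum_i\ell_\sigma(y_i-\tx_i\cdot w)+\lambda_1\|w\|_1$.
\end{algorithmic}
\end{algorithm}

The level $\tau$ leaves at most $L$ clipped entries per column in expectation. Samples with a large entry cannot simply be discarded, since for large $d$ every sample may have one.

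\subsection{Shrinking a dense pancake}\label{sec:alg-none}

Algorithm~\ref{alg:none} first subtracts the samples in pairs. Whenever we discuss it, $(x_i,y_i)$ for $i\le m=\lfloor n/2\rfloor$ denotes these differences, and $x$ denotes a difference of two independent instances. The coordinates $x_j$ are then independent and symmetric, their characteristic functions take values in $[0,1]$, and $\Pr(x_j\ne0)\ge p$.

Put $e_i:=y_i-x_i\cdot w^*$. The \emph{dynamic range} is the least $R\ge2$ such that all nonzero $|x_{ij}|,|y_i|,|e_i|,|w_j^*|$ lie in $[1/R,R]$. The objective at scale $\theta>0$ is
\[
F_\theta(w):=\frac1m\sum_{i=1}^m\phi\big(\theta(y_i-x_i\cdot w)\big)+\lambda_0\|w\|_0 .
\]
Its first term is a soft count of the samples outside the pancake of thickness $1/\theta$ around $w$. The algorithm alternately makes this pancake denser and halves its thickness.

\begin{algorithm}[h]
\caption{Recovery with No Moments}\label{alg:none}
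\begin{algorithmic}[1]
\REQUIRE Sample set $S$, parameters $s,p$.
\STATE Replace $S$ by the $m$ differences $(x_{2i}-x_{2i-1},\,y_{2i}-y_{2i-1})$.
\STATE Set $\nu=\frac p{100}$, $k=33s$, $\lambda_0=\frac\nu{32s}$, $\iota=\frac\nu{64k}$, $\eta_0=\frac\nu{2\cdot10^4}$.
\STATE Initialize $w=0$ and $\theta=\nu/(1+\max_i|y_i|)$.
\LOOP
\STATE While some candidate move lowers $F_\theta(w)$ by at least $\iota$, make it.\label{st:descent}
\STATE Let $I$ be the $\lceil(1-\eta_0)m\rceil$ samples with the smallest $|y_i-x_i\cdot w|$. If some $u$ with $\supp u\subseteq\supp w$ has $x_i\cdot u=y_i$ for all $i\in I$, return $u$.\label{st:test}
\STATE $\theta\leftarrow2\theta$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Let $M=\lceil1/\iota\rceil$ and $\Gamma=\{l/M:l\in\mathbb Z,\ |l|\le M^2\}$. A \emph{candidate move} adds $t$ to one coordinate $w_j$, where either $t=-w_j$, or $\theta(y_i-x_i\cdot w-tx_{ij})\in\Gamma$ for some $i$ with $x_{ij}\neq0$. There are $O(dmM^2)$ candidates.

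The loss $\phi$ varies by at most $\iota$ on each closed interval into which $\Gamma$ cuts the line. Hence rounding any $t$ to the nearest candidate changes the first term of $F_\theta$ by at most $\iota$, and it does not increase the second. So when Step~\ref{st:descent} ends, $w$ is \emph{locally optimal}: no change of a single coordinate lowers $F_\theta$ by more than $2\iota$.

\section{Analysis}

Section~\ref{sec:grad} proves correctness under conditions on the sample, and Section~\ref{sec:sample} shows that they hold with high probability. Section~\ref{sec:lower} explains Lemma~\ref{lem:lower}. The main theorems are proved in Section~\ref{sec:proofs}.

\subsection{Gradient analysis}\label{sec:grad}

For Algorithm~\ref{alg:two}, we split $S=S_P\cup S_{\bar P}\cup S_D$ as in~\cite{ZS25}. The dirty set $S_D$ holds the samples whose label was overwritten, together with those that have a clipped entry in $\supp w^*$. Of the remaining samples, $S_P$ holds those in the pancake of thickness $\sigma$ around $w^*$, and $S_{\bar P}$ holds the rest. Let $b_i:=\ell_\sigma'(\xi_i)$. We need four conditions, none of which involves $w^*$.
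\begin{itemize}
\item[(A1)] For every set of at most $s$ coordinates, at most $3\alpha^2n$ samples have a clipped entry in it.
\item[(A2)] $\GN(S')\le12\beta n$ whenever $|S'|\le\beta^2n$.
\item[(A3)] $|\sum_ib_i\,\tx_i\cdot u|\le10\beta n$ for all $u\in\W$.
\item[(A4)] $\sum_{i:|\xi_i|\le\sigma}|\tx_i\cdot u|\ge(\frac12\E|x\cdot u|-10\beta)n$ for all $u\in\W$.
\end{itemize}

\begin{theorem}[Correctness of $\hat w$]\label{thm:det-two}
Suppose that Assumption~\ref{as:two} and (A1)--(A4) hold, and $\beta\le\gamma/2000$. Then $\|\hat w-w^*\|_2\le11000\,\sigma\beta/\gamma^2$.
\end{theorem}

For Algorithm~\ref{alg:none}, think of $h=\theta(w^*-w)$ as the scaled error and of $r$ as a scaled residual. Define
\begin{equation}\label{eq:psi}
\Psi(h):=\sum_j\E\,\phi(h_jx_j),
\end{equation}
\[
D_h(x,r):=\sum_j\big(\phi(r)-\phi(r-h_jx_j)\big),\qquad
G_h(x):=\Big|\sum_j[h_jx_j]_1\Big|+4\sum_j\phi(h_jx_j).
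\]
The function $\Psi$ measures the size of the error. The function $D_h$ is one sample's total gain from the moves $w_j\leftarrow w_j^*$, each made separately. For a clean sample $r=x\cdot h$, and we abbreviate $D_h(x):=D_h(x,x\cdot h)$. The next lemma shows that $G_h$ limits what any label can do.

\begin{lemma}\label{lem:point}
For all $h,x,r,r'$, we have $|D_h(x,r)|\le G_h(x)$ and
\[
|D_h(x,r)-D_h(x,r')|\le2G_h(x)\min\{1,|r-r'|\}.
\]
\end{lemma}

Clean samples, in turn, pull toward $w^*$ on average.

\begin{lemma}\label{lem:pop}
Under Assumption~\ref{as:ind}, for every $h$ and with $\Psi=\Psi(h)$,
\[
\frac{\Psi}{1+14\Psi}\le\E\,\phi(x\cdot h)\le\Psi,\qquad \E D_h\ge\Psi-14\Psi^2 .
\]
If $\Psi\le1$, then $\E G_h^2\le50\Psi$.
\end{lemma}

Set $K=250$ and $\epsilon=\nu/150$. We need the following for all $k$-sparse $h$.
\begin{itemize}
\item[(B1)] $|\Eh\,\phi(x\cdot h)-\E\,\phi(x\cdot h)|\le\epsilon$.
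\item[(B2)] $|\Eh[D_h]_K-\E[D_h]_K|\le\epsilon$.
\item[(B3)] If $\Psi(h)\le1$, then $\Eh(G_h-K)_+\le\E(G_h-K)_++\epsilon$.
\end{itemize}
The noise rate at scale $\theta$ is $\bar\eta(\theta):=\frac1m\sum_i\min\{1,\theta|e_i|\}$, which is nondecreasing in $\theta$.

\begin{theorem}[Local optima have denser pancakes]\label{thm:det-none}
Suppose that Assumption~\ref{as:ind} and (B1)--(B3) hold, $\bar\eta(\theta)\le\eta_0$, and $F_\theta(w)\le\nu$. Then $\|w\|_0\le32s$ and $\Psi(\theta(w^*-w))\le2\nu$. If $w$ is also locally optimal, then $F_\theta(w)\le\nu/4$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:grad}.

\subsection{Sample complexity}\label{sec:sample}

\begin{lemma}[Sample conditions for Algorithm~\ref{alg:two}]\label{lem:A}
Under Assumption~\ref{as:two}, (A1)--(A4) hold with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Sample conditions for Algorithm~\ref{alg:none}]\label{lem:B}
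Under Assumption~\ref{as:ind}, if $m\ge C\epsilon^{-2}(k\log\frac{2d}\epsilon+\log\frac1\delta)$, then (B1)--(B3) hold with probability at least $1-\delta$.
\end{lemma}

Neither proof covers the parameters by Euclidean balls. The first uses contraction to reduce each condition to sums within single columns. The second counts sign patterns, and brackets $G_h$ on a grid adapted to the law of each coordinate. Both are in Appendix~\ref{app:sample}.

\subsection{Lower bound for weighted basis pursuit}\label{sec:lower}

When $d$ is a large enough power of $n$, each row has two columns that are dominated by their entries in that row. Such columns are nearly parallel, so a $2$-sparse combination of them has small measurements. For the pair that the weights penalize most, other columns explain those measurements more cheaply. Appendix~\ref{app:lower} gives the proof.

\subsection{Proofs of Theorems~\ref{thm:two} and~\ref{thm:none}}\label{sec:proofs}

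\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $C\ge2\cdot10^7$ we have $\beta^2=\eta+3\alpha^2\le2.5\cdot10^{-7}\gamma^2$, that is, $\beta\le\gamma/2000$. Apply Lemma~\ref{lem:A} and Theorem~\ref{thm:det-two}, and use $\beta\le\sqrt\eta+\sqrt3\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none} and Remark~\ref{rem:stable}]
Assume (B1)--(B3), by Lemma~\ref{lem:B}. These conditions involve only the instances. At most $\eta n\le3\eta m\le\eta_0m$ of the $e_i$ are nonzero, so $\bar\eta(\theta)\le\eta_0$ for all $\theta$.

\emph{Invariant.} Initially $F_\theta(0)\le\nu^2\le\nu$. If an iteration starts with $F_\theta(w)\le\nu$, then Step~\ref{st:descent} makes at most $\nu/\iota=64k$ moves. By Theorem~\ref{thm:det-none}, it ends with $F_{2\theta}(w)\le4F_\theta(w)\le\nu$. Thus in every iteration
\begin{equation}\label{eq:inv}
\|w\|_0\le32s,\qquad\Psi(\theta(w^*-w))\le2\nu .
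\end{equation}

\emph{Any output is correct.} Suppose that Step~\ref{st:test} returns $u$. Then $v=u-w^*$ is $k$-sparse, and $x_i\cdot v\ne0$ for at most $2\eta_0m$ samples. By (B1), $\E\,\phi(t\,x\cdot v)\le2\eta_0+\epsilon\le\nu$ for all $t$. Lemma~\ref{lem:pop} then gives $\Psi(tv)\le2\nu<p$. If some $v_j$ were nonzero, then $\E\,\phi(tv_jx_j)\to\Pr(x_j\ne0)\ge p$ as $t\to\infty$, a contradiction. So $u=w^*$.

\emph{Termination.} Let $h=\theta(w^*-w)$ and fix $j$. By Eq.~\eqref{eq:inv} and (B1) for $1$-sparse vectors, $\Eh\,\phi(h_jx_j)\le2\nu+\epsilon<p/4$. Letting the scale tend to infinity in (B1) shows that $x_{ij}\ne0$ for at least $(p-\epsilon)m\ge pm/2$ samples. One of them has $\phi(h_jx_{ij})<\frac12$, that is, $|h_jx_{ij}|<1$. Hence $\|w^*-w\|_\infty<R/\theta$.

Once $\theta\ge2kR^3$, this implies $\supp w^*\subseteq\supp w$ and $|x_i\cdot(w^*-w)|<\frac1{2R}$ for all $i$. The absolute residuals are then below $\frac1{2R}$ where $e_i=0$ and above $\frac1{2R}$ elsewhere. So $e_i=0$ on $I$, and $u=w^*$ passes the test. There are therefore $O(\log(sR/p))$ iterations. Each takes $\mathrm{poly}(n,d)$ operations, since $1/p\le n$.

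\emph{Bit complexity.} The correctness argument shows that $w^*$ is the only solution of the uncorrupted equations on its support. For rational data, Cramer's rule thus bounds $\log R$ by a polynomial in the input length. Each move applies to $w$ an affine map whose coefficients have polynomial bit length. Polynomially many such maps keep the bit length polynomial.

\emph{Additive noise.} If $|\xi|\le\sigma$, then $\bar\eta(\theta)\le3\eta+2\theta\sigma\le\eta_0$ for all $\theta\le\theta^*:=10^{-7}p/\sigma$. Omit Step~\ref{st:test}, start from a scale $2^{-l}\theta^*$ with $l\ge0$ that is at most the usual initial scale, and stop at $\theta^*$. The proof of Eq.~\eqref{eq:inv} is unchanged, which gives Remark~\ref{rem:stable}.
\end{proof}

\section{Conclusion}

We have shown that the $\log d$ moments needed by basis pursuit are not needed for efficient sparse recovery. Two moments suffice for isotropic distributions with the small-ball property, and none are needed for independent coordinates. It remains open whether $\log d$ can be replaced by $\log\frac{ed}s$ in Theorem~\ref{thm:none}, and whether Theorem~\ref{thm:two} holds when second moments are bounded only along the axes.

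\appendix

\section{Omitted Proofs}\label{app:grad}

\subsection{Gradient analysis of Algorithm~\ref{alg:two}}

\begin{proof}[Proof of Theorem~\ref{thm:det-two}]
Let $J=\supp w^*$, $h=w^*-\hat w$ and $z_i=\tx_i\cdot h$. We may assume $h\ne0$. By (A1), $|S_D|\le\beta^2n$. For $i\notin S_D$ we have $\tx_i\cdot w^*=x_i\cdot w^*$, so $y_i-\tx_i\cdot\hat w=\xi_i+z_i$.

By optimality, there are $g_i\in\partial\ell_\sigma(y_i-\tx_i\cdot\hat w)\subseteq[-1,1]$ and $v\in\partial\|\hat w\|_1$ with $\frac1n\sum_ig_i\tx_i=\lambda_1v$. For $j\notin J$ we have $v_jh_j=-|h_j|$. Therefore
\begin{equation}\label{eq:kkt}
\frac1n\sum_ig_iz_i\le\lambda_1(\|h_J\|_1-\|h_{J^c}\|_1)\le\lambda_1(2\sqrt s\|h\|_2-\|h\|_1).
\end{equation}
Put $t=\gamma\|h\|_2/8$ and $\mu=\min\{1,t/\sigma\}$, with $\mu=1$ if $\sigma=0$. We bound $(g_i-b_i)z_i$ from below on each part of $S$.
\begin{enumerate}
\item Let $i\in S_P$. If $\sigma>0$, then $|\xi_i|\le\sigma$ gives $(g_i-b_i)z_i\ge\frac12|z_i|\min\{1,|z_i|/\sigma\}$. If $\sigma=0$, then $(g_i-b_i)z_i=|z_i|$. In both cases $(g_i-b_i)z_i\ge\frac\mu2(|z_i|-t)_+$.
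\item For $i\in S_{\bar P}$, monotonicity of the subdifferential gives $(g_i-b_i)z_i\ge0$.
\item By (A2), $\sum_{i\in S_D}(g_i-b_i)z_i\ge-2\GN(S_D)\|h\|_\W\ge-24\beta n\|h\|_\W$.
\end{enumerate}
Let $P=\frac1n\sum_{i\in S_P}(|z_i|-t)_+$. Combining these bounds with (A3) and Eq.~\eqref{eq:kkt}, and using $\|h\|_\W\le\|h\|_2+\|h\|_1/\sqrt s$, we obtain
\begin{equation}\label{eq:balance}
\frac\mu2P\le34\beta\|h\|_\W+\lambda_1(2\sqrt s\|h\|_2-\|h\|_1)\le170\beta\|h\|_2-\frac{34\beta}{\sqrt s}\|h\|_1 .
\end{equation}
Since $P\ge0$, it follows that $\|h\|_1\le5\sqrt s\|h\|_2$. Thus $\|h\|_\W\le5\|h\|_2$ and $\E|x\cdot h|\ge\gamma\|h\|_2$. Now apply (A4), and remove the dirty samples by (A2):
\[
P\ge\tfrac12\E|x\cdot h|-22\beta\|h\|_\W-t\ge\Big(\frac{3\gamma}8-110\beta\Big)\|h\|_2\ge\frac\gamma4\|h\|_2 .
\]
Substituting into Eq.~\eqref{eq:balance} gives $\mu\le1360\beta/\gamma<1$. For $\sigma=0$ this is a contradiction, so $\hat w=w^*$. For $\sigma>0$ it forces $\mu=t/\sigma$, so $\|h\|_2=8\sigma\mu/\gamma\le10880\,\sigma\beta/\gamma^2$.
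\end{proof}

\subsection{Gradient analysis of Algorithm~\ref{alg:none}}

Write $Z=\sum_j[h_jx_j]_1$ and $V=\sum_j\phi(h_jx_j)$, so that $G_h=|Z|+4V$.

\begin{proof}[Proof of Lemma~\ref{lem:point}]
For all real $a$ and $r$,
\begin{align*}
|\phi(r)-\phi(r-a)-\phi'(r)[a]_1|&\le2\min\{1,a^2\}\le4\phi(a),\\
|\phi'(r)-\phi'(r-a)-\phi''(r)[a]_1|&\le4\min\{1,a^2\}\le8\phi(a).
\end{align*}
For $|a|\le1$ these follow from Taylor's theorem. For $|a|>1$ they follow from $0\le\phi\le1$, $|\phi'|\le1$ and $|\phi''|\le2$. Take $a=h_jx_j$ and sum over $j$. This gives $|D_h(x,r)|\le|Z|+4V=G_h(x)$ and $|\partial_rD_h(x,r)|\le2|Z|+8V=2G_h(x)$. The two bounds together prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
We may assume $\Psi>0$. Let $Y_j(\omega)=1-\E_x\cos(\omega h_jx_j)\in[0,1]$ and $Y=\sum_jY_j$. By Eq.~\eqref{eq:phi}, $\E_\omega Y=\Psi$. Since $(1-\cos\omega a)(1+a^2)\le(\omega^2/2+2)a^2$, we have $Y\le(2+\omega^2/2)\Psi$. Hence $\E_\omega Y^2\le14\Psi^2$.

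By independence and symmetry,
\[
\E\,\phi(x\cdot h)=\E_\omega\Big(1-\prod_j(1-Y_j)\Big).
\]
The integrand is at most $Y$, which gives the upper bound. It is at least $1-e^{-Y}\ge Y/(1+Y)$, and Cauchy--Schwarz gives
\[
\E_\omega\frac Y{1+Y}\ge\frac{(\E_\omega Y)^2}{\E_\omega(Y+Y^2)}\ge\frac\Psi{1+14\Psi}.
\]
Applying the same identity with one coordinate of $h$ removed, we get
\[
\E D_h=\E_\omega\sum_jY_j\prod_{l\ne j}(1-Y_l)\ge\E_\omega\,Y(1-Y)\ge\Psi-14\Psi^2 .
\]
Finally, the terms of $Z$ are independent and centered, so $\E Z^2\le2\Psi$. The terms of $V$ are independent and lie in $[0,1]$, so $\E V^2\le\Psi+\Psi^2$. For $\Psi\le1$, Minkowski's inequality yields $\E G_h^2\le25\cdot2\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det-none}]
From $F_\theta(w)\le\nu$ we get $\|w\|_0\le\nu/\lambda_0=32s$. So $h=\theta(w^*-w)$ is $k$-sparse. Let $\Psi=\Psi(h)$ and $r_i=\theta(y_i-x_i\cdot w)=x_i\cdot h+\theta e_i$. Since $|\phi(r_i)-\phi(x_i\cdot h)|\le\min\{1,\theta|e_i|\}$, condition (B1) gives
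\begin{equation}\label{eq:loss}
\Big|\frac1m\sum_i\phi(r_i)-\E\,\phi(x\cdot h)\Big|\le\eta_0+\epsilon .
\end{equation}
By Lemma~\ref{lem:pop}, $\Psi/(1+14\Psi)\le\nu+\eta_0+\epsilon\le1.5\nu$. As $\nu\le0.01$, this implies $\Psi\le2\nu\le0.02$.

Now let $w$ be locally optimal. For $j\in\supp h$, the move $w_j\leftarrow w^*_j$ replaces $r_i$ by $r_i-h_jx_{ij}$, and it lowers $F_\theta$ by at most $2\iota$. Sum over these at most $k$ moves. The decreases of the penalty add up to $\lambda_0(\|w\|_0-\|w^*\|_0)$, so
\begin{equation}\label{eq:local}
\frac1m\sum_iD_h(x_i,r_i)+\lambda_0\|w\|_0\le\lambda_0s+2k\iota .
\end{equation}

We bound the first term from below. Since $(t-K)_+\le t^2/(4K)$, Lemma~\ref{lem:pop} and (B3) give
\[
T:=\E(G_h-K)_+\le\frac\Psi{20},\qquad\widehat T:=\Eh(G_h-K)_+\le\frac\Psi{20}+\epsilon .
\]
By Lemma~\ref{lem:point} and $G_h\le K+(G_h-K)_+$, the noise has limited effect:
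\[
\frac1m\sum_iD_h(x_i,r_i)\ge\Eh D_h-2K\eta_0-2\widehat T .
\]
Lemma~\ref{lem:point} also gives $|D_h-[D_h]_K|\le(G_h-K)_+$. Hence, by (B2),
\[
\Eh D_h\ge\E D_h-T-\widehat T-\epsilon .
\]
By Lemma~\ref{lem:pop}, $\E D_h\ge0.72\Psi$. The first term of Eq.~\eqref{eq:local} is therefore at least $\Psi/2-500\eta_0-4\epsilon$, and so
\[
\Psi/2+\lambda_0\|w\|_0\le\lambda_0s+2k\iota+500\eta_0+4\epsilon .
\]
Together with Eq.~\eqref{eq:loss} and $\E\,\phi(x\cdot h)\le\Psi$, this yields
\[
F_\theta(w)\le\Psi+\lambda_0\|w\|_0+\eta_0+\epsilon\le2\lambda_0s+4k\iota+1001\eta_0+9\epsilon .
\]
Each of the last four terms is at most $\nu/16$.
\end{proof}

\section{Analysis on Sample Complexity}\label{app:sample}

\begin{lemma}\label{lem:dev}
Suppose that $\E x_j^2\le1$ for all $j$, and that $f(\xi,\cdot)$ is $1$-Lipschitz with $f(\xi,0)=0$ for every $\xi$. With probability at least $1-\delta/4$,
\[
\Delta:=\sup_{u\in\W}\Big|\sum_if(\xi_i,\tx_i\cdot u)-n\,\E f(\xi,\tx\cdot u)\Big|\le16\alpha n .
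\]
\end{lemma}
\begin{proof}
Let $A=\sum_i\varepsilon_i\tx_i$ with independent random signs $\varepsilon_i$, and let $J$ index the $s$ entries of $A$ that are largest in absolute value. Since $\|A_{J^c}\|_\infty\le\|A_J\|_2/\sqrt s$, we have $\sup_{u\in\W}|A\cdot u|\le2\|A_J\|_2$. Apply Lemma~\ref{lem:contraction} with $\Phi(t)=\cosh\frac t{8\sqrt s\tau}$, and then use the convexity of $t\mapsto\cosh\sqrt t$:
\[
\E\,\Phi(\Delta)\le\E\cosh\frac{\|A_J\|_2}{\sqrt s\tau}\le\frac1s\sum_{j=1}^d\E\cosh\frac{A_j}\tau .
\]
As $\cosh t\le1+t^2$ on $[-1,1]$,
\[
\E\cosh(A_j/\tau)=\big(\E\cosh(\tx_j/\tau)\big)^n\le e^{n/\tau^2}=e^L .
\]
Finally, $\Phi(16\alpha n)=\cosh2L\ge e^{2L}/2$. By Markov's inequality, the failure probability is at most $2(d/s)e^{-L}=\delta/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
The coordinate vectors lie in $\W$, so $\E x_j^2\le1$. We will use $17\alpha\le10\beta$, and the fact that for $u\in\W$,
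\begin{equation}\label{eq:bias}
\E|(x-\tx)\cdot u|\le\|u\|_1\max_j\E x_j^2/\tau\le\sqrt s/\tau=\alpha .
\end{equation}
We show that each condition fails with probability at most $\delta/4$.

(A1). Let $N_j$ count the clipped entries in column $j$. It is binomial with mean at most $n/\tau^2=L$, so $\E e^{N_j}\le e^{2L}$. Hence $\frac1s\sum_je^{N_j}\le e^{3L}$ except with probability $(d/s)e^{-L}\le\delta/4$. By Jensen's inequality, $\sum_{j\in J}N_j\le3sL=3\alpha^2n$ for every $J$ of size $s$.

(A2). Apply Lemma~\ref{lem:dev} to $f(t)=(|t|-1/\beta)_+$. Since $f(t)\le\beta t^2/4$, Eq.~\eqref{eq:bias} gives $\E f(\tx\cdot u)\le\beta/4+\alpha$. Using $|t|\le1/\beta+f(t)$, for $|S'|\le\beta^2n$ we get
\[
\GN(S')\le\beta n+(\beta/4+17\alpha)n\le12\beta n .
\]

(A3). Apply Lemma~\ref{lem:dev} to $f(\xi,t)=\ell'_\sigma(\xi)t$. The mean is zero, because $\ell'_\sigma$ is odd and $\xi$ is conditionally symmetric.

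(A4). Apply Lemma~\ref{lem:dev} to $f(\xi,t)=|t|\cdot\mathbf 1\{|\xi|\le\sigma\}$. The mean is at least $\frac12\E|\tx\cdot u|\ge\frac12\E|x\cdot u|-\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
Replacing $k$ by $\min\{k,d\}$, we may assume $k\le d$.

(B1) and (B2). Consider all sets $\{x:\phi(x\cdot h)>t\}$ and $\{x:D_h(x)>t\}$, with $h$ being $k$-sparse and $t\in\R$. Fix $x$ and a set $J\supseteq\supp h$ of size $k$. After clearing the positive denominators, each inequality is polynomial in the $k+1$ variables $(h_J,t)$, of degree at most $2k+3$. By Lemma~\ref{lem:signs}, the sets cut out at most $2d^k(24em)^{k+1}$ subsets of any $m$ points. By Lemma~\ref{lem:vc} and the choice of $m$, with probability $1-\delta/2$ each set has empirical mass within $\epsilon/(2K)$ of its probability. Integrating over $t\in[0,1]$ gives (B1), and integrating over $t\in[-K,K]$ gives (B2).

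(B3). Let $b(a)=|[a]_1|+4\phi(a)$, with $b(\pm\infty)=5$ and $\infty\cdot0=0$. The map $t\mapsto\E\,b(tx_j)$ from $[0,\infty]$ to $[0,5]$ is continuous and nondecreasing. So for each $j$ we can cut $[0,\infty]$ into at most $Q=\lceil20k/\epsilon\rceil$ intervals, on each of which it increases by at most $5/Q$.

A \emph{cell} specifies a set $J\supseteq\supp h$ of size $k$ and, for each $j\in J$, the sign of $h_j$ and an interval $[t_j,t_j']$ containing $|h_j|$. There are at most $(2dQ)^k$ cells. By monotonicity, any two vectors $h,h^\circ$ in one cell satisfy
\[
|G_h-G_{h^\circ}|\le B:=\sum_{j\in J}\big(b(t_j'x_j)-b(t_jx_j)\big),\qquad\E B\le\frac{5k}Q\le\frac\epsilon4 .
\]
In each cell that meets $\{\Psi\le1\}$, fix $h^\circ$ with $\Psi(h^\circ)\le1$, and let $U=(G_{h^\circ}-K)_++B$. For every $h$ in the cell,
\[
(G_h-K)_+\le U,\qquad\E U\le\E(G_h-K)_++\epsilon/2 .
\]

It remains to show $\Eh U\le\E U+\epsilon/2$ for all these cells. Write $G_{h^\circ}=|Z|+4V$ as before. Each of $Z$, $-Z$, $V$ and $B/5$ is a sum of independent terms $X$ with $|X|\le1$. For such terms $\E e^X\le\exp(\E X+\E X^2)$, so each of the four sums has exponential moment at most $e^2$. Since $U\le|Z|+4V+5(B/5)$, convexity gives $\E e^{U/10}\le2e^2$. By Lemma~\ref{lem:bern} and a union bound, the failure probability is at most $2(2dQ)^ke^{-cm\epsilon^2}\le\delta/2$.
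\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Say that column $j$ is \emph{spiked at} $i$ if $|x_{ij}|\ge4\sum_{l\ne i}|x_{lj}|$. With probability at least $\frac12$, all its other entries are at most $(2n)^{1/q}$ in absolute value. Independently, $|x_{ij}|>4n(2n)^{1/q}$ with probability $(4n)^{-q}/(2n)$. So a column is spiked at $i$ with probability at least $(4n)^{-q-1}$.

Split the columns into two halves. Since $d\ge(4n)^{q+2}$, each half contains a column spiked at each $i$, except with probability at most $2ne^{-2n+1/8}\le\frac12$. Fix two such columns for every $i$.

Divide each chosen column by its spike, and its weight by the absolute value of the spike. This is only a change of variables. Each of the two columns at $i$ is now within $L_1$ distance $\frac14$ of the $i$-th standard basis vector $\mathbf e_i$ of $\R^n$.

Let $B$ be the matrix whose $i$-th column is the one of smaller weight at $i$. Then $\|B-I\|_{1\to1}\le\frac14$, so $\|B^{-1}\|_{1\to1}\le\frac43$. Let $l$ index a column of $B$ with the largest weight $\omega^*$, and let $v$ be the other column at $l$. The vector $a=B^{-1}v$ satisfies
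\[
\|a-\mathbf e_l\|_1\le\tfrac43\|v-B\mathbf e_l\|_1\le\tfrac23,\qquad v-a_lB\mathbf e_l=\sum_{i\ne l}a_iB\mathbf e_i .
\]
The left side of the last identity is the measurement of a $2$-sparse vector of weighted norm at least $\omega^*$. The right side produces the same measurement with weighted norm at most $\frac23\omega^*$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Symmetrization and contraction; Lemma~2.3.1 of~\cite{VW96} and Theorem~4.12 of~\cite{LT91}]\label{lem:contraction}
Let $(v_i,\xi_i)$ be i.i.d.\ with $v_i\in\R^d$ bounded, and let $\varepsilon_i$ be independent random signs. Let $f(\xi,\cdot)$ be $1$-Lipschitz with $f(\xi,0)=0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be convex and increasing. Then
\[
\E\,\Phi\Big(\sup_{u\in\W}\Big|\sum_i\big(f(\xi_i,v_i\cdot u)-\E f(\xi_i,v_i\cdot u)\big)\Big|\Big)\le\E\,\Phi\Big(4\sup_{u\in\W}\Big|\sum_i\varepsilon_iv_i\cdot u\Big|\Big).
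\]
\end{lemma}

\begin{lemma}[Warren's bound, \cite{GJ95}]\label{lem:signs}
Any $m\ge v$ real polynomials of degree at most $q\ge1$ in $v$ variables realize at most $(8eqm/v)^v$ sign vectors in $\{-1,0,1\}^m$.
\end{lemma}

\begin{lemma}[Vapnik--Chervonenkis inequality; Theorem~12.5 of~\cite{DGL96}]\label{lem:vc}
Suppose that a family of sets cuts out at most $N$ subsets of any $m$ points. For $m$ i.i.d.\ samples, with probability at least $1-8Ne^{-mt^2/32}$, every set in the family has empirical mass within $t$ of its probability.
\end{lemma}

\begin{lemma}[Bernstein's inequality; Theorem~2.8.1 of~\cite{Ver18}]\label{lem:bern}
If $U_1,\dots,U_m\ge0$ are i.i.d.\ with $\E e^{U_1/10}\le2e^2$, then for $t\in(0,1]$,
\[
\Pr\Big(\frac1m\sum_iU_i>\E U_1+t\Big)\le2e^{-cmt^2}.
\]
\end{lemma}

\end{document}
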